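# Tight Limits of Near-optimal Active Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera that may take only $T$ views of an unknown object should ideally observe a constant fraction of the surface that the best $T$ views observe. Yang (2023) studied this question for star-shaped objects in the plane and conjectured that no such guarantee is possible in general.

We prove the conjecture in the worst case and determine the unavoidable loss up to constant factors, for every budget. For objects of slope at most $L$, with the observed surface measured by its length, the optimal competitive ratio is

$$\Theta\left(1+T\log\left(1+\sqrt{\frac{L}{T^3\log(2+L/T)}}\right)\right).$$

Its maximum over $T$ has order $(L/\log L)^{1/3}$. For deterministic algorithms the maximum is $\sqrt L$, and none of them beats equally spaced views by more than a constant factor in the worst case. Matching a constant fraction of $T$ optimal views takes $\Theta(\sqrt{TL})$ views when $L/T$ is large. In contrast, under any stationary Gaussian process prior with $C^1$ paths, equally spaced views achieve a constant fraction of the optimum that is independent of the kernel and the budget.

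## Notations

| Symbol | Meaning |
|---|---|
| $f$, $L$ | surface function and its Lipschitz bound |
| $\theta$, $\varphi$ | polar angles of a camera and of a surface point |
| $\lvert B\rvert$, $\operatorname{len}(B)$ | angular measure and surface length of a set of angles |
| $o(\Theta)$, $F(\Theta)$ | angles observed from the views $\Theta$, and their surface length |
| $\mathrm{OPT}_T$ | best utility of $T$ views |
| $U(P)$ | shadow of an interval $P$ |
| $\lesssim$, $\gtrsim$, $\asymp$ | comparison up to constant factors |

Unless stated otherwise, the positive constants $c,C,c_i,C_i$ and all implicit constants depend only on $d_{min},d_{max},d_{cam},d_{DOF}$ and $\alpha_{FOV}$.

## 1 Introduction

Scanning an object is expensive when every measurement requires moving a sensor. *Active reconstruction* tries to save measurements by choosing each view in the light of the previous ones. The natural benchmark is the best set of views for the true object. An algorithm is *near-optimal* if it observes a constant fraction of what this set observes.

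Yang (2023) approached the problem with Gaussian process optimization and obtained guarantees for single decisions. For the complete set of views, he conjectured that near-optimality cannot be shown in general (Chapter 8 of that work). This leaves open whether a constant fraction is impossible, how much must be lost, and whether a Gaussian process prior changes the answer.

We answer all three questions. The obstruction is an object with many narrow pockets. A few pockets are deep, but they all look alike unless the camera is almost directly above them. The loss caused by such objects is limited by one geometric fact: *hiding surface requires showing surface*. Shadows are bordered by visible walls, so an object with many decoys rewards even a blind algorithm. Balancing these two effects gives matching upper and lower bounds, including the logarithms.

**Structure of the Paper.** Section 2 provides background on visibility, and Section 3 discusses related work. Section 4 formulates the problem. Section 5 presents the hard objects and three algorithms, which Section 6 analyzes. Section 7 concludes. All proofs are in Appendix A.

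## 2 Background

We first describe objects and cameras and then reduce visibility to a running maximum.

### 2.1 Star-shaped Objects

Fix $0<d_{min}<d_{max}<d:=d_{cam}$. A *surface function* is a $2\pi$-periodic Lipschitz function $f$ with values in $[d_{min},d_{max}]$. It describes the object $\{(\varphi,r):r\le f(\varphi)\}$ in polar coordinates. We identify surface points with their angles and write

$$\ell=\sqrt{f^2+f'^2},\qquad \operatorname{len}(B)=\int_B\ell(\varphi)\,d\varphi .$$

The camera $\theta$ is located at $(\theta,d)$. A surface point is *visible* from $\theta$ if the segment joining them avoids the interior of the object. Otherwise it is *hidden*.

### 2.2 Visibility

Consider a point at radius $r$ and angular *offset* $s\in(0,\pi)$ from the camera. The logarithm of the tangent of its viewing angle is

$$A(s,r)=\log\frac{r\sin s}{d-r\cos s}.$$

The partial derivatives are

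$$p=\partial_sA=\cot s-\frac{r\sin s}{d-r\cos s},\qquad q=\partial_rA=\frac{d}{r(d-r\cos s)}.$$

Hence there are positive constants $s_*\le1$, $q_-$, $q_+$ and $C_0$ such that

$$\frac1{2s}\le p\le\frac1s,\qquad q_-\le q\le q_+,\qquad |A(s,r)-\log s|\le C_0\tag{2.1}$$

for all $s\le s_*$ and $r\in[d_{min},d_{max}]$. For a given camera, put

$$a(s)=A(s,f(\theta+s)),\qquad \bar a(s)=\max_{0<s'\le s}a(s').$$

**Lemma 2.1 (Visibility).** *Let $0<s<\pi$.*

*(a) The point $\theta+s$ is visible from $\theta$ if and only if $a(s)=\bar a(s)$.*

*(b) If $\varphi$ is visible from $\varphi-s$, it is visible from every camera in $[\varphi-s,\varphi]$.*

*Proof.* Section A.1.

A point at offset $\pi$ is always hidden. Every statement about one side of a camera has a mirror image, which we use without further comment.

## 3 Related Work

Our results connect active reconstruction with competitive analysis.

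### 3.1 Active Reconstruction

The next best view problem goes back to Connolly (1985). For a known object, greedy selection attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). Adaptive submodularity (Golovin and Krause, 2011) extends such guarantees to certain unknown instances, but it compares with the best adaptive policy, a weaker benchmark than ours.

The closest work is Yang (2023), whose geometry, benchmark and regret we adopt. Building on Srinivas et al. (2012), he states the regret bound $O(T^{7/12}\log^{11/12}T)$ under a Matérn-$5/2$ prior and gives no lower bound. We know of no earlier determination of the competitive ratio for a fixed budget in this setting.

### 3.2 Competitive Analysis

Fekete and Schmidt (2010) study the complete exploration of rectilinear polygons with travel and scan costs. By hiding edges in niches, they show that the optimal ratio is logarithmic in the aspect ratio. Our objective is coverage within a budget, and its ratio is polynomial. Daescu et al. (2019) guard a known terrain from a line above it. Lemma 2.1(b) is the polar version of their Lemma 3.

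Ashvinkumar et al. (2025) and Gao, Wein and Wu (2026) select vantage points in a graph with unknown capacities. They also find polynomial ratios, study additional queries, and show that a stochastic version is easier. The bounds of Gao, Wein and Wu concern non-adaptive algorithms and are tight up to polylogarithmic factors. They do not apply to our geometry.

We borrow two standard techniques. The first is to hide bumps at random locations and average over them (Yao, 1977; Scarlett et al., 2017). The second is to decompose a running maximum as in the rising sun lemma (Riesz, 1932).

## 4 Problem Formulation

We define the setting and the performance measures, and then list where our model differs from Yang's.

### 4.1 Setting

The camera faces the origin. It has opening angle $\alpha_{FOV}>0$ and range $d_{DOF}>d-d_{min}$. The set $o(\theta)$ of *observed* points consists of the visible points inside this cone. We decrease $s_*$ so that every visible point at offset at most $s_*$ is observed. The utility and the optimum are

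$$F(\Theta)=\operatorname{len}\Big(\bigcup_{\theta\in\Theta}o(\theta)\Big),\qquad \mathrm{OPT}_T=\sup_{|\Theta|\le T}F(\Theta).$$

An algorithm chooses $\theta_1,\theta_2,\dots$ sequentially. After round $t$ it receives $o(\theta_t)$ and the exact values of $f$ on this set.

### 4.2 Near-Optimality and Regret

For $L\ge1$, let $\mathcal F_L$ be the class of $L$-Lipschitz surface functions. The optimal *competitive ratio* is

$$\rho_{rand}(T,L)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_L}\ \frac{\mathrm{OPT}_T}{\mathbb E F(\theta_{1:T})},$$

where $\mathcal A$ ranges over randomized algorithms that know $T$ and $L$. Restricting to deterministic algorithms defines $\rho_{det}(T,L)$. Yang's cumulative regret is

$$R(T)=(1-1/e)\,\mathrm{OPT}_T-F(\theta_{1:T}).$$

**Remark 4.1.** For a fixed object, $R(T)$ is at most the total surface length, whatever the algorithm does. Its growth as $T\to\infty$ therefore cannot separate algorithms. This is why we track $T$ and $L$ jointly.

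### 4.3 List of Simplifications

**(S1) Length as utility.** Yang counts one surface point per pixel of width $h$ and interprets this count as a length for small $h$. We use the length itself. Corollary 6.2 transfers our lower bounds to pixel counts.

**(S2) Exact lines of sight.** Yang treats the observation function as a black box, and specifies in a footnote that whole pixels block rays. In our model only the object blocks rays. This matters because the hard objects have walls that are seen at grazing angles. We make no claim for sensors that cannot see such walls.

**(S3) Exact measurements.** A randomized algorithm can simulate noise, so the randomized lower bounds cover noisy depths. Our algorithms use only the sets $o(\theta_t)$, so their guarantees hold under arbitrary depth noise.

**(S4) Worst-case objects.** The Gaussian process assumption is treated separately in Section 6.5.

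## 5 Object and Algorithm Design

Section 5.1 constructs the objects for all lower bounds. Section 5.2 presents the algorithms that match them.

### 5.1 Design of Hard Objects

We start with a circle and cut $M$ equally spaced shallow pockets into it. Into the floors of some pockets we cut $J$ deep notches. Their widths grow geometrically, so that one camera can look into all of them.

Put $r_0=(d_{min}+d_{max})/2$, $D=(d_{max}-d_{min})/4$ and $\beta=4e^{2C_0}$. Fix two smooth functions with values in $[0,1]$:

- $\chi$ is even, supported in $[-2,2]$, equal to $1$ on $[-1,1]$ and non-increasing on $[0,2]$.
- $\psi$ is supported in $[1,\beta]$, equal to $1$ on $[2,\beta/2]$ and non-increasing on $[2,\beta]$.

For integers $M\ge2$ and $J\ge1$, put

$$w_0=\frac{D\max(\|\chi'\|_\infty,\|\psi'\|_\infty)}{L},\qquad w=\beta^Jw_0,\qquad \eta=C_1wM,\qquad C_1=\frac{16\pi}{q_-s_*}.$$

We require

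$$\beta^JM\le c_1L,\tag{5.1}$$

where $c_1$ is small enough to ensure $\eta\le D$ and $8wM\le s_*$.

**Definition 5.1 (Pocket Object).** Let $\varphi_i=2\pi i/M$ and $I\subseteq\{1,\dots,M\}$. For $|x|\le\pi/M$, define

$$f_I(\varphi_i+x)=r_0-\eta\,\chi\Big(\frac xw\Big)-\mathbf 1[i\in I]\;D\sum_{j=0}^{J-1}\psi\Big(\frac{x}{\beta^jw_0}\Big).$$

*Pocket* $i$ is the part $|x|\le2w$, and its *floor* is the part $|x|\le w$.

The notches have disjoint interiors and lie where $\chi$ is constant. Hence $f_I$ is a $C^\infty$ member of $\mathcal F_L$.

### 5.2 Design of Algorithms

Let $\Delta=2\pi/n$, and let $\Gamma_n(\xi)=\xi+\Delta\mathbb Z$ be a grid of $n$ views. The intervals $[j\Delta,(j+1)\Delta]$ are called *blocks*. Put $n_0=\lceil8\pi/s_*\rceil$, so that $4\Delta\le s_*$ for $n\ge n_0$.

**Definition 5.2 (Shadow).** Let $P=[b,b+\tau]$ with $2\tau\le s_*$. Its *shadow* $U(P)$ is the set of points of $P$ that are hidden from at least one of the cameras $b-\tau$ and $b+2\tau$. *Probing* $P$ means taking the four views $b-\tau,\ b,\ b+\tau,\ b+2\tau$, which reveals $U(P)$.

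**Remark 5.1.** Suppose $\varphi\in P$ is observed from neither endpoint of $P$. By Lemma 2.1(b), it is hidden from every camera outside the interior of $P$. In particular, $\varphi\in U(P)$.

**Definition 5.3 (Grid).** Take the views $\Gamma_T(0)$.

**Definition 5.4 (TwoPhase).** Take the views $\Gamma_n(0)$, and let $W$ be the set they do not observe. Then take $n$ further views that cut the circle into $n$ arcs, each containing measure $|W|/n$ of $W$.

The third algorithm first inspects a small part of the circle closely. This discards decoys whose floors are easy to see before the remaining shadows are sampled.

**Definition 5.5 (ThreePhase).** Given integers $n\ge n_0$ and $K\ge1$, divide each block into $K$ equal *cells*.

1. Take the views $\Gamma_n(0)$ and $\Gamma_n(\xi)$, with $\xi$ uniform on the circle. Let $U_1$ be the union of the shadows of the blocks. The $n$ cells $P$ with the largest $|U_1\cap P|$ are *heavy*, with ties broken in a fixed order. The others are *light*.
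2. Select one uniformly random cell in each block, independently. Probe all heavy cells and all selected cells.
3. Draw $n$ independent uniform views from the union of the shadows of the heavy cells. Draw $n$ more from the union of the shadows of the selected light cells. Skip a set if it has measure zero.

ThreePhase uses at most $12n$ views.

## 6 Theoretical Analysis

Section 6.1 collects the tools shared by all results. Sections 6.2 to 6.4 show that each algorithm is optimal for one task. Section 6.5 treats Gaussian process objects and other variants.

### 6.1 Tools for the Analysis

A single view gains only a constant amount of length each time the offset doubles.

**Lemma 6.1 (Single View).** *(a) For $0<x<y\le s_*$,*

$$\operatorname{len}\big(o(\theta)\cap[\theta+x,\theta+y]\big)\lesssim\log\frac yx+\max_{x\le s\le y}\big(f(\theta+s)-f(\theta+x)\big).$$

*(b) Every view satisfies $F(\{\theta\})\ge c_0$.*

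*Proof.* Section A.2.

**Lemma 6.2 (Bound on the Optimum).** *We have $\mathrm{OPT}_T\lesssim T\log(1+\|\ell\|_2/T)$. In particular, $\mathrm{OPT}_T\lesssim T\log(1+L/T)$ on $\mathcal F_L$.*

*Proof.* Section A.3.

The next two lemmas are the core of the upper bounds. Large shadows force the grid to observe much surface, while small shadows cannot conceal much surface.

**Lemma 6.3 (Shadows and Observed Length).** *(a) For every grid $\Gamma=\Gamma_n(\xi)$ and $S=\min(4\Delta,s_*)$,*

$$F(\Gamma)\gtrsim\sum_{\theta\in\Gamma}\int_0^S\min\big(\ell(\theta+s),1/s\big)\,ds.$$

*(b) Let $n\ge n_0$, and let $U_K$ be the union of the shadows of all cells when each block is divided into $K$ cells. For uniform $\xi$,*

$$F(\Gamma_n(0))\gtrsim n|U_1|,\qquad \mathbb EF(\Gamma_n(\xi))\gtrsim n|U_K|\log(2K).$$

*Proof.* Section A.4.

**Lemma 6.4 (Shadows and Concealed Length).** *Let $f\in\mathcal F_L$, and let $\theta\le\varphi$ lie in an interval $P$ with $2|P|\le s_*$. Then $B=U(P)\cap[\theta,\varphi]$ satisfies*

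$$\operatorname{len}(o(\theta)\cap B)\le C_2\log(1+L|B|).$$

*Proof.* Section A.5.

All lower bounds are instances of the following lemma.

**Lemma 6.5 (Hardness).** *Let $M\ge2\max(N,T)$ and assume (5.1). For every algorithm with $N$ views there is a set $I$ of size $T$ such that $f_I$ has $\mathrm{OPT}_T\ge DTJ$ and*

$$\frac{\mathbb EF(\theta_{1:N})}{DTJ}\le C_3\left(\frac1{TJ}+\frac NM+\frac{\beta^JMN\log(M/N)}{LTJ}\right),\tag{6.1}$$

*where $C_3\ge1$. For deterministic algorithms the term $N/M$ can be omitted.*

*Proof.* Section A.6.

### 6.2 Grid

**Theorem 6.1 (Deterministic Algorithms).** *For all $T,L\ge1$,*

$$\rho_{det}(T,L)\asymp1+T\log\big(1+L/T^2\big),$$

*and Grid attains this ratio. In particular, $\sup_T\rho_{det}(T,L)\asymp\sqrt L$.*

*Proof.* Section A.7.

With exact measurements, no design of the objective function can therefore give a deterministic greedy algorithm a better worst-case order than equal spacing.

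### 6.3 ThreePhase

Randomization improves the exponent. Put

$$\Lambda=\log(2+L/T),\qquad Q=\sqrt{\frac{L}{T\Lambda}}.$$

**Theorem 6.2 (Randomized Algorithms).** *For all $T,L\ge1$,*

$$\rho_{rand}(T,L)\asymp1+T\log(1+Q/T).$$

*For $T\ge12n_0$, this ratio is attained by ThreePhase with $n=\lfloor T/12\rfloor$ and $K=\lceil\sqrt{\min(Q,T)}\rceil$. For $L\ge2$, we have $\sup_T\rho_{rand}(T,L)\asymp(L/\log L)^{1/3}$.*

*Proof.* Section A.8.

The ratio is unbounded, which proves the worst-case form of Yang's conjecture. The same objects determine the minimax regret.

**Corollary 6.1 (Regret).** *There are constants $c,C$ such that for $T\le cL$,*

$$\inf_{\mathcal A}\sup_{f\in\mathcal F_L}\mathbb ER(T)\asymp T\log(L/T).$$

*For $T\ge CL$, Grid observes the whole surface.*

*Proof.* Section A.9.

The worst-case regret is thus at least linear in $T$ until, up to a constant factor in the budget, planning becomes unnecessary.

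### 6.4 TwoPhase

Near-optimality can be restored by giving the algorithm more views than the benchmark.

**Theorem 6.3 (Additional Views).** *(a) For $n\ge n_0$, TwoPhase satisfies*

$$\mathrm{OPT}_T\le\Big(1+C\,\frac{TL}{n^2}\Big)F(\theta_{1:2n})\qquad\text{for all }T,L\ge1\text{ and }f\in\mathcal F_L.$$

*(b) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $T\le c_\varepsilon L$ and $N\le c_\varepsilon\sqrt{TL}$, then every randomized algorithm has $\mathbb EF(\theta_{1:N})\le\varepsilon\,\mathrm{OPT}_T$ for some $f\in\mathcal F_L$.*

*Proof.* Section A.10.

For example, matching $1-1/e$ of a *single* optimal view takes order $\sqrt L$ adaptive views.

### 6.5 Gaussian Process Objects and Other Variants

**Theorem 6.4 (Stationary Gaussian Priors).** *Let $f$ be a stationary Gaussian process on the circle with almost surely $C^1$ paths. Let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $f$ leaves $[d_{min},d_{max}]$ or*

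$$F(\Gamma_T(0))\ge c\,\delta^{3/2}\,\mathrm{OPT}_T.$$

*The constant $c$ depends on neither the kernel nor $T$.*

*Proof.* Section A.11.

The first alternative is the event that Yang excludes by assuming bounded objects. The theorem covers periodic Matérn kernels with $\nu>1$ at every length scale, and hence arbitrarily steep objects. Under these priors a constant fraction is attainable, although we do not claim the fraction $1-1/e$.

**Remark 6.1.** Stationarity alone does not suffice. A randomly rotated pocket object with random $I$ is stationary, and the proof of Lemma 6.5 applies even if the rotation is revealed. The Gaussian case differs because its slope is comparable to its root mean square at a constant fraction of all angles.

The lower bounds do persist for pixel counts, and for the other standard assumption in Gaussian process optimization, a bounded norm in the reproducing kernel Hilbert space (RKHS).

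**Corollary 6.2 (Pixels and RKHS Balls).** *(a) In each pixel of width $h$ met by the surface, choose one surface point by a rule that depends only on the surface inside that pixel. Let a view return the chosen points it observes, and let $F_h$ count the observed chosen points. For $h\le c/L$, Lemma 6.5 holds up to constants with $hF_h$ in place of $F$. Hence, for small $h$ and suitable budgets, the ratio is $\gtrsim h^{-1/2}$ for deterministic algorithms and $\gtrsim(h\log(1/h))^{-1/3}$ for randomized ones.*

*(b) Fix a periodic Matérn-$5/2$ kernel $k$. For all large $B$ there is a budget at which every algorithm has ratio $\gtrsim B^{1/8}(\log B)^{-5/16}$ over objects with $\|f-r_0\|_k\le B$. Here the constants also depend on $k$.*

*Proof.* Section A.12.

### 6.6 Summary

| Task | Optimal order | Algorithm |
|---|---|---|
| Deterministic ratio | $1+T\log(1+L/T^2)$ | Grid |
| Randomized ratio | $1+T\log(1+Q/T)$ | ThreePhase |
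| Views needed for $(1-1/e)\mathrm{OPT}_T$, for $T\le cL$ | $\sqrt{TL}$ | TwoPhase |
| Regret, for $T\le cL$ | $T\log(L/T)$ | any |
| Ratio under stationary Gaussian priors, for fixed $\delta$ | $1$ | Grid |

## 7 Conclusion

Whether near-optimal reconstruction is possible depends on how the steep parts of an object are distributed. If they are rare and hidden among decoys, every algorithm loses a polynomial factor. A stationary Gaussian process spreads them evenly, and then a blind algorithm is within a constant factor of the optimum.

**Contributions.** We determined the deterministic and randomized competitive ratios for all budgets and slopes. We also determined the minimax regret and the number of views that restores near-optimality. All of these bounds are tight up to constant factors.

**Future Work.** In three dimensions, the cameras that see a point no longer form an interval, so new upper bounds are needed. It is also open which constant is attainable under Gaussian priors, and how the rates change for sensors with a limited angle of incidence.

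## Bibliography

- V. Ashvinkumar, R. Chowdhury, J. Gao, M. Goswami, J. Mitchell and V. Polishchuk (2025). Vantage point selection algorithms for bottleneck capacity estimation. *WADS*.
- V. Borovitskiy, A. Terenin, P. Mostowsky and M. Deisenroth (2020). Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*.
- C. Connolly (1985). The determination of next best views. *ICRA*.
- O. Daescu, S. Friedrichs, H. Malik, V. Polishchuk and C. Schmidt (2019). Altitude terrain guarding and guarding uni-monotone polygons. *Computational Geometry*. arXiv:1803.05893.
- S. Fekete and C. Schmidt (2010). Polygon exploration with time-discrete vision. *Computational Geometry*. arXiv:0807.2358.
- J. Gao, N. Wein and C. Wu (2026). Optimal non-adaptive vantage point selection. arXiv:2609.10267.
- D. Golovin and A. Krause (2011). Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*.
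- G. Nemhauser, L. Wolsey and M. Fisher (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*.
- F. Riesz (1932). Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*.
- J. Scarlett, I. Bogunovic and V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*.
- D. Yang (2023). *Near-optimal Active Reconstruction*. Bachelor thesis, ETH Zürich. arXiv:2503.18999.
- A. Yao (1977). Probabilistic computations: toward a unified measure of complexity. *FOCS*.

## Appendix A: Proofs

We repeatedly use that for $t,y\ge0$,

$$\log(1+ty)\le\max(1,t)\log(1+y),\tag{A.1}$$

$$\log(1+ty)\le\int_0^y\min(t,1/s)\,ds\le2\log(1+ty).\tag{A.2}$$

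### A.1 Lemma 2.1 (Visibility)

(a) The segment from the camera to the point crosses the ray at offset $s'\in(0,s)$ at the radius $r\in(0,d)$ with $A(s',r)=a(s)$. Since $A$ increases in $r$, this crossing lies in the interior of the object exactly when $a(s)<a(s')$.

(b) The original segment lies in the disc of radius $d$. It therefore crosses the ray through the new camera between the origin and that camera. So every ray from the origin that meets the new segment meets the original one no later. Since the object is star-shaped, the new segment also avoids its interior. ∎

### A.2 Lemma 6.1 (Single View)

The idea is to charge visible length to the growth of $\bar a$. Let $V=\{s\le s_*:a(s)=\bar a(s)\}$. Both functions are locally Lipschitz, and $\bar a$ is locally constant outside $V$. Hence, almost everywhere,

$$0\le\bar a'=(p+qf')\,\mathbf 1_V.\tag{A.3}$$

(a) By (2.1) and (A.3), we have $\ell\le f+|f'|\lesssim\bar a'+1/s$ almost everywhere on $V$. The length in question is therefore $\lesssim\bar a(y)-\bar a(x)+\log(y/x)$. Again by (2.1),

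$$\bar a(y)-\bar a(x)\le\max_{[x,y]}a-a(x)\le\log\frac yx+q_+\max_{x\le s\le y}\big(f(\theta+s)-f(\theta+x)\big).$$

(b) For the constant $x=s_*e^{-2C_0-1}$, (2.1) gives $\bar a(s_*)-\bar a(x)\ge1$. On $[x,s_*]$, (A.3) gives $\bar a'\lesssim\ell\,\mathbf 1_V$. Integrating proves the claim. ∎

### A.3 Lemma 6.2 (Bound on the Optimum)

If $\|\ell\|_2\le T$, the total length is at most $\sqrt{2\pi}\|\ell\|_2\lesssim T\log(1+\|\ell\|_2/T)$.

Otherwise, extend the given views to $T'$ views, with $T\le T'\lesssim T$, so that all gaps $g_j$ between neighbors are at most $s_*$. By Lemma 2.1(b), every observed point is observed from an end of its gap.

Put $x=T/\|\ell\|_2^2$. By Cauchy–Schwarz, the points within distance $x$ of a view have length at most $\sqrt{2T'x}\,\|\ell\|_2\lesssim T$. By Lemma 6.1(a) and concavity, the other observed points have length

$$\lesssim\sum_j\Big(1+\log\big(1+\tfrac{g_j}x\big)\Big)\le T'\Big(1+\log\big(1+\tfrac{2\pi}{T'x}\big)\Big)\lesssim T\log\Big(1+\frac{\|\ell\|_2}T\Big).$$

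On $\mathcal F_L$ we have $\ell\lesssim L$, so the second claim follows from (A.1). ∎

### A.4 Lemma 6.3 (Shadows and Observed Length)

The surface descends across each shadow. As it is a closed curve, it must regain this height on visible parts.

**Proof Step 1.** For $\theta\in\Gamma$, split $(0,S]$ into the visible offsets $V_\theta$ and the hidden offsets $H_\theta$. We show

$$\sum_{\theta\in\Gamma}\left(\int_{V_\theta}\ell(\theta+s)\,ds+\int_{H_\theta}\frac{ds}s\right)\lesssim F(\Gamma).\tag{A.4}$$

The first integrals count each observed point at most four times, because $S\le4\Delta$.

The set $H_\theta$ is relatively open. It stays away from $0$, since $a'=p+qf'>0$ for small offsets. If a component has endpoints $x<y$, then $a(y)\le\bar a(y)=\bar a(x)=a(x)$. Summing over the components gives $\int_{H_\theta}(p+qf')\le0$, and so

$$\frac12\int_{H_\theta}\frac{ds}s\le-\int_{H_\theta}qf'=\int_{V_\theta}qf'-\int_0^Sqf'.$$

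The first term on the right sums to $O(F(\Gamma))$.

For the second term, let $g(s,r)=\log\big(r/(d-r\cos s)\big)$. Then $\partial_rg=q$ and $\partial_sg$ is bounded, so

$$\int_0^Sqf'\,ds=g(0,f(\theta+S))-g(0,f(\theta))+O(S).$$

If $S=4\Delta$, the $g$-terms cancel when summed over $\Gamma$. Otherwise $n<n_0$, and their sum is bounded. The errors sum to $O(nS)=O(1)$. Since $F(\Gamma)\ge c_0$, this proves (A.4). Part (a) follows at once.

**Proof Step 2.** Let $n\ge n_0$, so that $S=4\Delta$. Each point of $U_1$ is hidden from a camera of $\Gamma_n(0)$ at offset at most $2\Delta$. Thus (A.4) and its mirror image give $|U_1|/(2\Delta)\lesssim F(\Gamma_n(0))$.

By Lemma 2.1(b), each $\varphi\in U_K$ is hidden from $\varphi-s$ for all $s\in[2\Delta/K,4\Delta]$, or from $\varphi+s$ for all such $s$. For uniform $\xi$,

$$\mathbb E\sum_{\theta\in\Gamma_n(\xi)}\int_{H_\theta}\frac{ds}s=\frac1\Delta\int_0^{2\pi}\!\!\int_0^{4\Delta}\mathbf 1[\varphi\text{ is hidden from }\varphi-s]\,\frac{ds}s\,d\varphi.$$

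This expression and its mirror image sum to at least $|U_K|\log(2K)/\Delta$. Now apply (A.4). ∎

### A.5 Lemma 6.4 (Shadows and Concealed Length)

Write $P=[b,b+\tau]$. The set $U(P)\cap(\theta,\varphi)$ is open. We show that each of its components $(\theta+x,\theta+y)$ satisfies

$$\operatorname{len}\big(o(\theta)\cap(\theta+x,\theta+y)\big)\lesssim\int_x^y\min(L,1/s)\,ds.\tag{A.5}$$

*Case $y\le2/L$.* Here $\ell\lesssim L\le2\min(L,1/s)$.

*Case $x<1/L$ and $y>2/L$.* The offsets up to $1/L$ contribute $O(1)$. The others contribute $O(1+\log(Ly))$ by Lemma 6.1(a). The right side of (A.5) is at least $\log(Ly)\ge\log2$.

*Case $x\ge1/L$.* The endpoint $\theta+x$ is not in $U(P)$, so it is visible from $b+2\tau$. For $s\in[x,y]$, let $\sigma_s\in[\tau,2\tau]$ be the offset of $\theta+s$ from that camera. Lemma 2.1(a) and (2.1) give

$$A(\sigma_s,f(\theta+s))\le A(\sigma_x,f(\theta+x))\le A(\sigma_s,f(\theta+x))+\frac{s-x}\tau.$$

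Since $y\le\tau$, it follows that

$$f(\theta+s)-f(\theta+x)\le\frac{y-x}{q_-\tau}\le\frac{\log(y/x)}{q_-}.$$

Lemma 6.1(a) now gives (A.5).

The integrand in (A.5) is non-increasing. Its integrals over the components therefore sum to at most $\int_0^{|B|}\min(L,1/s)\,ds$, and (A.2) finishes the proof. ∎

### A.6 Lemma 6.5 (Hardness)

We say that a view *inspects* the pocket with the nearest center, with ties broken in a fixed way. Steps 1 and 2 show that a view learns only about that pocket. Steps 3 and 4 bound the utilities, and Step 5 chooses $I$.

**Proof Step 1.** Let a camera have distance $s\ge\pi/M$ from $\varphi_i$. We show that a visible point of pocket $i$ at radius $r_0-y$ satisfies

$$y\le C_1w/s<\eta/2.\tag{A.6}$$

Put $\sigma=\min(s,s_*/2)$. Then $\sigma\ge ss_*/(2\pi)\ge4w$ and $\sigma+2w\le s_*$. By Lemma 2.1(b), the point is visible from one of the cameras $\varphi_i\pm\sigma$. The near rim of the pocket has radius $r_0$ and offset $\sigma-2w$ from this camera. Hence

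$$A(\sigma-2w,r_0)\le A(\sigma+2w,r_0)-q_-y.$$

By (2.1), $q_-y\le4w/(\sigma-2w)\le8w/\sigma$, which gives (A.6). In particular, the floor of pocket $i$ is hidden.

**Proof Step 2.** Suppose $I$ and $I'$ agree on the pocket inspected by $\theta$. Then $f_I$ and $f_{I'}$ differ only on floors that are hidden from $\theta$ in both objects. A running maximum is attained at a visible point, where the two functions agree. Their running maxima therefore coincide. By Lemma 2.1(a), the view returns the same data for both objects.

**Proof Step 3.** Place a camera at $\varphi_i$ with $i\in I$, and let $v=\beta^jw_0$ with $0\le j<J$. On the offsets $[2v,\beta v]$ the function $f_I$ is non-decreasing, so $a$ increases there. For $s\in[\beta v/2,\beta v]$,

$$a(s)\ge\log s-C_0\ge\log(2v)+C_0\ge\bar a(2v).$$

The wall at these offsets is thus observed, and it rises by $D$. If $|I|=T$, there are $TJ$ disjoint walls of this kind. Hence $\mathrm{OPT}_T\ge DTJ$.

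**Proof Step 4.** Let $\Theta$ consist of at most $N$ views, and let $Y$ be the number of inspected pockets that belong to $I$. We show

$$F(\Theta)\lesssim1+JY+wMN\log(M/N).\tag{A.7}$$

The surface outside the pockets has length at most $2\pi r_0$. A pocket has length $O(w+\eta)=O(wM)$, plus $O(J)$ if it belongs to $I$. So the inspected pockets contribute $O(wMN+JY)$.

Consider an uninspected pocket whose center has distance $s$ from $\Theta$. Its two sides are monotone, so by (A.6) it contributes $O(w+w/s)=O(w/s)$. Let $s_1\le s_2\le\dots$ be these distances. They are all at least $\pi/M$.

For $x\ge\pi/M$, at most $2NMx/\pi$ centers lie within distance $x$ of $\Theta$. Hence $1/s_k\le M\min(1,N/k)$. Summing over $k\le M$ gives $\sum_k1/s_k\le MN(1+\log(M/N))$. Since $M\ge2N$, this proves (A.7).

**Proof Step 5.** Draw $I$ uniformly among the sets of size $T$, and condition on the random choices of the algorithm. By Step 2, the uninspected pockets are exchangeable given the history. Each newly inspected pocket therefore belongs to $I$ with probability at most $T/(M-N)\le2T/M$.

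Thus $\mathbb EY\le2NT/M$, and some fixed $I$ satisfies the same bound. Insert this and $w\asymp\beta^J/L$ into (A.7) to obtain (6.1).

For a deterministic algorithm, run it on $f_\emptyset$ and let $I$ consist of $T$ pockets that it does not inspect. By Step 2 and induction, the run on $f_I$ is identical. Hence $Y=0$. ∎

### A.7 Theorem 6.1 (Deterministic Algorithms)

**Proof Step 1 (Small budgets).** For $T<12n_0$, the expressions in Theorems 6.1 and 6.2 both have order $\log(2+L)$. By Lemmas 6.1(b) and 6.2, any algorithm attains this ratio. In both upper bounds we may therefore assume $T\ge12n_0$.

**Proof Step 2 (Upper bound).** Let $G=F(\Gamma_T(0))$ and $|\Theta|\le T$. Consider a point observed by $\Theta$ but not by the grid. By Remark 5.1 and Lemma 2.1(b), it lies in the shadow of its block. Moreover, it is observed from its left or right neighbor in $\Theta$, and that neighbor lies in the same block.

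For each view of $\Theta$ and each side, let $B_j$ be the part of the block's shadow between the view and the next view or block end. There are at most $2T$ such sets, and

$$\sum_j|B_j|\le2|U_1|\lesssim G/T$$

by Lemma 6.3(b). Lemma 6.4, concavity, (A.1) and $G\ge c_0$ give

$$F(\Theta)\le G+2C_2T\log\big(1+CLG/T^2\big)\lesssim G\,\big(1+T\log(1+L/T^2)\big).$$

**Proof Step 3 (Lower bound).** We may assume that $L/T$ exceeds a large constant, since otherwise the claimed ratio is $O(1)$. Put $y=L/T^2$ and choose

$$N=T,\qquad M=2T,\qquad J=\max\big(1,\lfloor\tfrac12\log_\beta y\rfloor\big).$$

Then $\beta^JM/L\le2\beta\max(T/L,L^{-1/2})$, so (5.1) holds. The deterministic form of (6.1) is

$$\lesssim\frac1{TJ}+\frac{\max(1,\sqrt y)}{TJy}\lesssim\frac1{T\log(1+y)}.$$

Finally, $T\log(1+L/T^2)\lesssim\sqrt L$, with matching order at $T=\lceil\sqrt L\rceil$. ∎

### A.8 Theorem 6.2 (Randomized Algorithms)

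Steps 1 to 3 analyze ThreePhase, and Step 4 proves the lower bound. Put $x=Q/T$ and $\mu=\min(Q,T)$. We have

$$\Lambda\asymp\log(2+Q),\qquad \log(2K)\asymp\log(2+\mu),\qquad K\lesssim1+\mu\lesssim1+T\log(1+x).\tag{A.8}$$

Let $G\ge c_0$ be the expected utility of the whole algorithm.

**Proof Step 1.** Put $u=G/(n\log(2K))$. We show that for every cell $P$ and every measurable $B\subseteq U(P)$,

$$\Pr[\text{phase 3 places a view in }B]\gtrsim\min\big(1/K,\ n|B|/u\big).\tag{A.9}$$

Lemma 6.3(b) gives $|U_K|\lesssim u$ and $|U_1|\lesssim G/n$. Lemma 2.1(b) gives $U(P)\subseteq U_1$. The set of heavy cells is deterministic, and a light cell satisfies

$$|U(P)|\le|U_1|/n\lesssim G/n^2\lesssim u/K,$$

because $K\le\sqrt T+1$ implies $K\log(2K)\lesssim n$.

If $n$ uniform views are drawn from a set $W\supseteq B$, one of them lies in $B$ with probability at least $\frac12\min(1,n|B|/|W|)$. For a heavy cell, $|W|\le|U_K|\lesssim u$, which gives (A.9).

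A light cell is selected with probability $1/K$. The other blocks are independent, so conditionally on this event,

$$\mathbb E|W|\le|U(P)|+|U_K|/K\lesssim u/K.$$

By Markov's inequality, $|W|\lesssim u/K$ with conditional probability at least $1/2$. This gives (A.9) for light cells.

**Proof Step 2.** Fix $\Theta$ with $1\le|\Theta|\le T$. Put $X=F(\Theta)$ and $r=X/G$. We must show $r\lesssim1+T\log(1+x)$.

Let $E$ be the set of points observed from an endpoint of their cell. Every cell is probed with probability at least $1/K$, so $G\ge\operatorname{len}(E)/K$. If $\operatorname{len}(E)\ge X/2$, then $r\le2K$, and (A.8) finishes the argument.

Otherwise, $Z=o(\Theta)\setminus E$ has length at least $X/2$. By Remark 5.1, each point of $Z$ lies in the shadow of its cell and is observed by a view of $\Theta$ inside that cell. Assigning each point to one such view and to a side partitions $Z$ into at most $2T$ measurable sets.

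Put $m=X/(8T)$. From each set, remove the part of length $m$ nearest to its view, or the whole set if it is shorter. The remainder has length at least $X/4$.

Let $\varphi$ be a remaining point, with view $\theta$ and cell $P$. Let $B$ be the part of $U(P)$ between $\theta$ and $\varphi$. It contains the removed part, so Lemma 6.4 gives

$$|B|\ge(e^{m/C_2}-1)/L.$$

By Lemma 2.1(b), every view in $B$ observes $\varphi$. Integrating (A.9) over the remainder yields

$$\frac1r\gtrsim\min\left(\frac1K,\ \frac{T^2\log(2K)}L\cdot\frac{e^{rG/(8C_2T)}-1}G\right).$$

For $t>0$, the expression $(e^{tG}-1)/G$ increases in $G$. Since $G\ge c_0$, the constant $c_2=c_0/(8C_2)$ satisfies

$$\frac1r\gtrsim\min\left(\frac1K,\ \frac{T^2\log(2K)}L\big(e^{c_2r/T}-1\big)\right).\tag{A.10}$$

**Proof Step 3.** If $c_2r\le3T\log(1+x)$, we are done. Otherwise,

$$e^{c_2r/T}-1\ge(1+x)^3-1\ge x(1+x)^2.$$

By definition, $T^2/L=1/(xQ\Lambda)$. Also $2+Q\le(2+\mu)(1+x)$, so (A.8) gives $\Lambda\lesssim(1+x)\log(2K)$. The second term in (A.10) is therefore

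$$\gtrsim\frac{1+x}Q=\frac1Q+\frac1T\ge\frac1\mu.$$

Hence $r\lesssim K+\mu$, and (A.8) completes the upper bound.

**Proof Step 4.** We may assume that $Q$, and hence $\Lambda$, exceeds a large constant, since otherwise the claimed ratio is $O(1)$. Choose

$$N=T,\qquad M=T\lfloor Q\rfloor,\qquad J=\max\big(1,\lfloor\log_\beta x\rfloor\big).$$

Then

$$\frac{\beta^JM}L\le\frac{\beta\max(1,x)}{Q\Lambda}=\frac\beta{\mu\Lambda},$$

so (5.1) holds. Since $\log Q\lesssim\Lambda$, the right side of (6.1) is

$$\lesssim\frac1{TJ}+\frac1Q+\frac1{\mu J}\lesssim\frac1{\min(TJ,Q)}\lesssim\frac1{T\log(1+x)}.$$

**Proof Step 5.** It remains to maximize over $T$. For $T\le\sqrt L$, we have $\Lambda\asymp\log L$ and

$$T\log(1+x)\lesssim Tx^{2/3}=(L/\Lambda)^{1/3}.$$

The two sides have the same order when $T\asymp(L/\log L)^{1/3}$. For $T>\sqrt L$, we have $T\log(1+x)\le Q\lesssim L^{1/4}$. ∎

### A.9 Corollary 6.1 (Regret)

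The upper bound follows from $R(T)\le\mathrm{OPT}_T$ and Lemma 6.2. For the lower bound, choose

$$N=T,\qquad M=\lceil6C_3\rceil T,\qquad J=\lfloor\tfrac12\log_\beta(L/T)\rfloor.$$

Then $\beta^JM/L\lesssim\sqrt{T/L}$. If $L/T$ is large enough, (5.1) holds and each term of (6.1) contributes at most $1/6$. Hence $\mathbb ER(T)\ge(\frac12-\frac1e)DTJ$.

Finally, $a'\ge1/(2s)-q_+L>0$ for $s<\min(s_*,1/(2q_+L))$. Every view thus observes all points at such offsets, so Grid observes everything once $T\ge CL$. ∎

### A.10 Theorem 6.3 (Additional Views)

(a) By Remark 5.1 and Lemma 6.3(b), $|W|\le|U_1|\lesssim F(\Gamma_n(0))/n$. Let $|\Theta|\le T$. Suppose that $\theta\in\Theta$ observes a point $\varphi$ which the algorithm misses.

Then $\varphi\in W$, and $\theta$ lies in the same block. By Lemma 2.1(b), the closed interval between them contains no view of the second phase. So $\varphi$ lies in the same open arc as $\theta$. Each view of $\Theta$ therefore accounts for missed length at most $O(L|W|/n)$. Summing over $\Theta$ proves the claim.

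(b) Assume $c_\varepsilon\le1$. Additional views only help, so we may replace $N$ by $\max(N,T)$. Then $N^2\le c_\varepsilon TL$ and $N\le c_\varepsilon L$.

Choose $J=k=\lceil3C_3/\varepsilon\rceil$ and $M=kN$. The first two terms of (6.1) contribute at most $\varepsilon/3$ each. The third contributes at most $C_3\beta^kc_\varepsilon\log k$, and $\beta^JM/L\le\beta^kkc_\varepsilon$. For small enough $c_\varepsilon$, condition (5.1) holds and the total is at most $\varepsilon$. ∎

### A.11 Theorem 6.4 (Stationary Gaussian Priors)

Each $f'(\varphi)$ is a centered Gaussian variable with the same variance $\lambda^2$. We compare both utilities with

$$\Phi=T\log\big(1+(1+\lambda)/T\big).$$

**Proof Step 1.** Give the pairs $(\theta,s)\in\Gamma_T(0)\times(0,S]$ the weight $\min(1+\lambda,1/s)\,ds$. Since $S\ge s_*/T$, the total weight is $\gtrsim\Phi$ by (A.1) and (A.2).

Call a pair *flat* if $|f'(\theta+s)|<\delta\lambda/4$. Each pair is flat with probability at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the flat pairs carry at most half of the weight.

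Suppose this happens and $f$ stays in $[d_{min},d_{max}]$. All other pairs then satisfy $\ell(\theta+s)\gtrsim\delta(1+\lambda)$. Lemma 6.3(a) gives $F(\Gamma_T(0))\gtrsim\delta\Phi$.

**Proof Step 2.** By Markov's inequality, $\|f'\|_2^2\le4\pi\lambda^2/\delta$ with probability at least $1-\delta/2$. If $f$ also stays within the bounds, then $\|\ell\|_2\lesssim(1+\lambda)/\sqrt\delta$. Lemma 6.2 and (A.1) give $\mathrm{OPT}_T\lesssim\Phi/\sqrt\delta$. A union bound over the two steps finishes the proof. ∎

### A.12 Corollary 6.2 (Pixels and RKHS Balls)

(a) The assumption makes $h$ a small multiple of $w_0$, or smaller. We revisit three steps of Section A.6.

- *Step 2.* By (A.6), every point visible from a view is at distance $\gtrsim w$ from the floors of the pockets that this view does not inspect. No pixel meets both. The returned points therefore still depend only on the inspected pocket.
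- *Step 3.* On each observed wall, the arc where $\psi\in[1/3,2/3]$ has angular distance $\gtrsim w_0$ from both ends of the wall. It meets $\gtrsim D/h$ pixels, whose chosen points all lie on that wall. So the optimum of $hF_h$ is $\gtrsim TJ$.
- *Step 4.* The bound (A.7) was obtained by covering the observed set with $O(M)$ arcs. An arc of length $y$ meets $O(1+y/h)$ pixels. The additional term $hM\lesssim wM$ is absorbed in (A.7).

Steps 1 and 5 are unchanged. The stated ratios follow from the parameter choices in Sections A.7 and A.8 with $L=c/h$.

(b) The Fourier coefficients of $k$ have order $(1+j^2)^{-3}$ (Borovitskiy et al., 2020). Its RKHS norm is therefore equivalent to the Sobolev $H^3$ norm.

For large $T$, choose $N=T$, $M=T^2$, $J=1$ and $L=T^3\log T$. Then (5.1) holds, and (6.1) gives a ratio $\gtrsim T$.

A bump of fixed shape with height $y$ and width of order $1/L$ has squared $H^3$ norm $O(y^2L^5)$. The pockets are disjoint and $\eta\asymp M/L$, so

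$$\|f_I-r_0\|_k^2\lesssim(M\eta^2+T)L^5\lesssim T^{16}\log^5T.$$

This is at most $B^2$ when $T$ is a small enough multiple of $B^{1/8}(\log B)^{-5/16}$. ∎
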